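# A Complexity Dichotomy for Fixing Real-Valued Attributes under Closed Linear Arithmetic Constraints with Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A least squares fix restores the consistency of a database by changing its numerical values as little as possible. We consider real-valued attributes, and denial constraints that join tuples on unchangeable attributes and impose numerical conditions from a vocabulary $\Gamma$. The conditions are topologically closed Boolean combinations of linear inequalities, of bounded arity, and $\Gamma$ must contain $x\le y$. We classify all such vocabularies. If linear optimization over bounded systems of conditions can define a *swap*, i.e. a relation $\{(a,b),(b,a)\}$ with $a\ne b$, then for some fixed set of denials over $\Gamma$ the database fix problem is NP-complete, and it has no approximation scheme unless P = NP. Otherwise, for every fixed set of denials over $\Gamma$, least squares fixes can be computed exactly in polynomial time, with numbers given in binary. The tractable side contains the convex vocabularies, those closed under minimum and maximum, and others of neither kind. One algorithm handles all of them. The same boundary holds for the $L_1$ distance and for linear optimization over a box.

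## 1 Introduction

Numerical data in payroll, census or accounting databases often violates the integrity constraints (ICs) it is meant to satisfy. Bertossi, Bravo, Franconi and Lopatenko [4] proposed to correct such data by a *least squares fix* (LS-fix): a consistent instance that has the same keys and is nearest to the original in Euclidean distance. For integer attributes they showed that the associated decision problem, *DFP*, can be NP-complete under a fixed set of denial constraints. They obtained tractability results for denials with one database atom. Among the questions they left open are which denials with several atoms are tractable, and what happens for real-valued attributes, in the setting of constraint databases.

We address these two questions together, by asking which numerical conditions a designer can use in denials without losing tractability.

**Example 1.** A company stores amounts of money, and its denials compare amounts in related tuples. They use three kinds of condition:

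- an amount does not exceed another one: $x\le y$;
- an amount is the total of two others: $x+y=z$;
- a payment is either absent or at least 500: $x=0\lor x\ge 500$.

With the first two kinds, finding an LS-fix is a convex quadratic program. With the first and third, the fixes may form exponentially many connected components, but we will see that the problem is still tractable. With all three, it is NP-hard. □

We classify every vocabulary of closed linear arithmetic conditions that has bounded arity and contains $x\le y$. The only source of hardness is the ability to force two cells to hold two given values in either order. We call this a *swap*. Hardness in the presence of a swap is to be expected. The main work is to show that its absence gives an exact polynomial time algorithm.

The closest earlier classifications over the reals assume that addition is available. Bodirsky, Jonsson and von Oertzen [5] classify linear optimization for vocabularies containing $x+y=z$, $x\le y$ and $x=1$. For closed conditions, convexity is their only tractable case. Jonsson and Thapper [12] drop the order but keep addition. Both papers also allow non-closed conditions. Without addition, Bodirsky, Mamino and Viola [7] give tractable and maximally tractable classes for conditions built from comparisons $ax<by$ and $x<c$, by reduction to a finite domain. Bodirsky and Mamino [6] decide feasibility for conditions closed under the median. To our knowledge, no optimization dichotomy was known for general linear arithmetic with only the order assumed.

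The proof shows that a swap-free vocabulary divides the real line into signed intervals and a remainder. Roughly, conditions behave like lattices on the intervals and like convex sets on the remainder. We do not know how to compute this division, and the algorithm does not need it. We use it only to prove that a certain relaxation is exact, and the relaxation is built in the same way for every vocabulary.

Section 2 sets up the framework and Section 3 states the dichotomy. Section 4 develops the geometry and Section 5 the algorithm. Section 6 gives consequences, including some for consistent query answering. Section 7 discusses limitations and related work. All proofs are in the Appendix.

## 2 Preliminaries

We use the framework of [4], with $\mathbb R$ in place of $\mathbb Z$. Attributes are *rigid* or *fixable*, and every relation has a key of rigid attributes that the input satisfies. A *cell* is a fixable attribute of a particular tuple. Input cells hold rational numbers, written in binary.

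A *fix* of an instance $D$ with respect to $IC$ is an instance $D'\models IC$ obtained by assigning real values to the cells. The distance $\Delta(D,D')$ is the sum of the squared changes, and an *LS-fix* is a fix of minimum distance. The problem $DFP(IC)$ asks, given $D$ and a rational $k$, whether there is a fix with $\Delta(D,D')\le k$. The problem $DFOP(IC)$ asks for the minimum distance. The set $IC$ is always finite and fixed.

A *condition* is a closed set $R\subseteq\mathbb R^m$ described by a Boolean combination of linear inequalities with rational coefficients. Equivalently, it is a finite union of rational polyhedra. Closedness ensures that an LS-fix exists whenever a fix does. Finite sets of rationals are conditions, so attributes with a fixed finite integer range are covered.

A *vocabulary* $\Gamma$ is a set of conditions of bounded arity, possibly infinite. It is *ordered* if it contains $x\le y$. **Throughout, $\Gamma$ is an ordered vocabulary.** A *$\Gamma$-denial* has the form
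$$\forall\,\neg\big(A_1,\dots,A_r,\ \psi,\ \neg R(x_1,\dots,x_m)\big),\qquad R\in\Gamma .$$
Here the $A_i$ are database atoms. Each fixable position holds a variable that occurs nowhere else in the atoms, and the $x_j$ are among these variables. The formula $\psi$ consists of polynomial time built-ins on rigid attributes. The coefficients of $R$ may be read from rigid attributes, provided every resulting condition is in $\Gamma$.

For finite $\Gamma$ there is a canonical set $IC_\Gamma$. It uses a relation $Val(Id,X)$, with key $Id$ and fixable $X$. For each $R\in\Gamma$ it has an entirely rigid relation $Link_R$ and the denial
$$\forall\,\neg\big(Link_R(i_1,\dots,i_m),\,Val(i_1,x_1),\dots,Val(i_m,x_m),\,\neg R(x_1,\dots,x_m)\big).$$

A *$\Gamma$-system* is a finite conjunction of constraints $R(x_{u_1},\dots,x_{u_m})$ with $R\in\Gamma$. Grounding a fixed set of $\Gamma$-denials on $D$ gives, in polynomial time, a $\Gamma$-system whose solutions are the fixes. For finite $\Gamma$, every $\Gamma$-system arises in this way from $IC_\Gamma$.

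A *box* is a product of compact intervals. A function is *separable convex* if it has the form $\sum_u q_u(x_u)$, with each $q_u:\mathbb R\to\mathbb R$ convex.

## 3 Swaps and the Dichotomy

**Definition 1.** A *gadget* consists of a $\Gamma$-system, a box that contains a solution of it, and a linear objective. The box and the objective may involve arbitrary real numbers. The *optimal set* of the gadget consists of the solutions in the box that minimize the objective. A set is *definable* if it is the projection of an optimal set onto some list of variables. □

Every definable set is a non-empty finite union of polytopes.

**Definition 2.** A *swap* is a set $\{(a,b),(b,a)\}$ with $a\ne b$. The vocabulary $\Gamma$ is *swap-free* if no swap is definable. □

**Example 2** (Example 1 continued). Take two payments $x,y\in[0,500]$ with $x+y=z$ and $z\in[500,500]$. This defines the swap $\{(0,500),(500,0)\}$. The condition $x\ge1\lor y\ge1$, which underlies the vertex cover reduction in [4], also gives a swap: minimize $x+y$ on $[0,1]^2$. □

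**Theorem 1.** *Let $\Gamma$ be an ordered vocabulary.*

*(a) If $\Gamma$ is swap-free, then for every fixed set $IC$ of $\Gamma$-denials one can decide in polynomial time whether $D$ has a fix and, if so, compute an LS-fix.*

*(b) Otherwise there is a finite $\Gamma_0\subseteq\Gamma$ for which $DFP(IC_{\Gamma_0})$ is NP-complete and $DFOP(IC_{\Gamma_0})$ is NP-hard to approximate within some constant factor greater than 1. This holds even if the input cells take values in a fixed finite set.*

In particular, for finite ordered $\Gamma$, the problem $DFP(IC_\Gamma)$ is in P or is NP-complete.

The following criterion is a convenient way to exclude swaps. A binary operation *preserves* $R$ if applying it coordinatewise to two points of $R$ always gives a point of $R$.

**Proposition 1.** *Let $f:\mathbb R^2\to\mathbb R$ be symmetric, with $\min\le f\le\max$, and let $g(s,t)=s+t-f(s,t)$. If $f$ and $g$ preserve all conditions in $\Gamma$, then $\Gamma$ is swap-free.*

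**Example 3.** In each of the following cases $f$ and $g$ are monotone, so they preserve the order.

(a) The average preserves all convex conditions.

(b) With $f=\min$ and $g=\max$ we get the *lattice* conditions. They include all unary conditions, and all conditions $y\ge h(x)$ with $h$ non-decreasing, such as tariffs with jumps.

(c) With $f(s,t)=\mathrm{median}(s,t,0)$ we get $x\in\{-1,0,1\}$ together with all inequalities $ax+by\ge0$. This vocabulary is of neither previous kind. Adding $x+y=1$ to it creates a swap.

(d) Write $s^-=\min(s,0)$ and $s^+=\max(s,0)$, and let $f(s,t)=(s^-+t^-)/2+\min(s^+,t^+)$. This allows all convex conditions on non-positive values together with all lattice conditions on non-negative values. □

## 4 The Geometry of Swap-Free Vocabularies

### 4.1 Gaps and zones

**Definition 3.** A *gap* is an open interval $(a,b)$, with $a<b$, such that $\{a,b\}$ is definable. A *zone* is a connected component of the union of all gaps. A *cut point* is a real number that lies in no zone.

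For $t\in\mathbb R$, let $Z(t)$ be the closure of the zone containing $t$, or $\{t\}$ if $t$ is a cut point. For a vector $y$, let $Z(y)=\prod_u Z(y_u)$. □

Zones are open intervals, and their finite endpoints are cut points. In the absence of swaps they can be oriented consistently.

**Proposition 2.** *If $\Gamma$ is swap-free, each zone $J$ can be given a sign $\sigma(J)\in\{1,-1\}$ with the following property. Suppose $\{(a,c),(b,d)\}$ is definable, with $a\ne b$ and $c\ne d$. Let $J$ contain the gap between $a$ and $b$, and let $J'$ contain the gap between $c$ and $d$. Then*
$$\operatorname{sgn}(b-a)\,\sigma(J)=\operatorname{sgn}(d-c)\,\sigma(J').$$

A mixture of solutions can always be replaced by a single solution that stays in the zones of its mean.

**Proposition 3.** *Let $P$ be definable, let $y=\sum_k\theta_kx^k$ be a convex combination of points of $P$, and let $q$ be separable convex. Then some $x\in P\cap Z(y)$ satisfies $q(x)\le\sum_k\theta_kq(x^k)$.*

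### 4.2 The pairwise hull

**Definition 4.** A *test* is a pair $(u,\varepsilon)$, where $u$ is a coordinate and $\varepsilon\in\{1,-1\}$. A point $w$ *passes it at $x$* if $\varepsilon w_u\ge\varepsilon x_u$. The *pairwise hull* $\widehat P$ of $P$ consists of the points $x$ such that, for any two tests, possibly equal, some $w\in P$ passes both at $x$. □

Clearly $P\subseteq\widehat P$. Our main structural result says that the convex hull and the pairwise hull together lose no information, even when they are applied to different points in the same zones.

**Theorem 2.** *Let $\Gamma$ be swap-free and $P$ definable. If $y\in\operatorname{conv}P$, then $\widehat P\cap Z(y)\subseteq P$. In particular, $P=\widehat P\cap\operatorname{conv}P$.*

The proof turns a counterexample into three signs that would have to be pairwise opposite.

## 5 Computing Least Squares Fixes

### 5.1 An exact relaxation

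Consider a $\Gamma$-system and a rational box $B$. For each constraint $C$, let $P_C$ be the set of assignments to its variables that satisfy $C$ and respect $B$. We may assume that each $P_C$ is non-empty, and hence definable. Write $x_C$ for the restriction of $x$ to the variables of $C$, and put
$$H=\{x\in B: x_C\in\widehat{P_C}\text{ for all }C\},\qquad Q=\{y\in B: y_C\in\operatorname{conv}P_C\text{ for all }C\}.$$

Every solution in $B$ belongs to both sets. We relax the problem by allowing any mixture of points of $H$ whose *mean* lies in $Q$.

**Theorem 3.** *Let $\Gamma$ be swap-free and $q$ separable convex. If a convex combination $\sum_k\theta_kx^k$ of points of $H$ lies in $Q$, then the system has a solution $x\in B$ with $q(x)\le\sum_k\theta_kq(x^k)$.*

### 5.2 Solving the relaxation

In this subsection $q(x)=\sum_u(\alpha_ux_u^2+\beta_ux_u)$, with rational coefficients and $\alpha_u\ge0$. The system, the formulas for its conditions, $B$ and $q$ are all part of the input.

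**Proposition 4.** *If $\Gamma$ is swap-free, one can decide in polynomial time whether $H$ is empty and, if it is not, compute $\min_Hq$.*

The set $H$ is described by binary constraints. Doubling the variables, as in [10], makes these constraints monotone, and swap-freeness ensures that nothing is lost by doing so. The doubled problem reduces to submodular minimization. The requirement on the mean is then handled by Lagrangian duality.

**Theorem 4.** *If $\Gamma$ is swap-free, one can decide in polynomial time whether a $\Gamma$-system has a solution in $B$ and, if so, compute one that minimizes $q$.*

Theorem 1(a) follows by choosing $B$ large enough.

## 6 Difference Constraints, Queries and Other Distances

If denials may compare values with arbitrary offsets, only the two classical sources of tractability remain.

**Theorem 5.** *Suppose $\Gamma$ contains $x\le y+c$ for every rational $c$. Then $\Gamma$ is swap-free if and only if all its conditions are convex, or all are preserved by $\min$ and $\max$.*

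An instance can have exponentially many LS-fixes. As in [4], a ground query is a *skeptical* answer if it holds in all of them, and a *brave* answer if it holds in some. The *range* of a numerical query consists of its least and greatest values over the LS-fixes.

**Corollary 1.** *For a fixed set of denials over a swap-free ordered vocabulary, the range of any given rational linear function of the cells is computable in polynomial time. So are the skeptical and brave answers to ground atomic queries with rational values.*

This covers sums and averages of a fixable attribute over tuples selected by rigid attributes.

The authors of [4] expected their complexity results to carry over to the $L_1$ distance. In our setting the entire boundary carries over.

**Corollary 2.** *For a finite ordered vocabulary $\Gamma$, each of the following problems is in P if $\Gamma$ is swap-free, and is NP-complete otherwise:*

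*(a) $DFP(IC_\Gamma)$ with the sum of absolute changes as distance;*

*(b) deciding whether a $\Gamma$-system has a solution in a given rational box at which a given rational linear function is at most $k$.*

## 7 Conclusions

For closed linear arithmetic conditions with order, the presence of a swap determines the complexity of least squares fixes. The result classifies vocabularies: a particular set of denials over a hard vocabulary may still be easy because of its joins. We have not treated non-closed conditions, vocabularies without order, unbounded integer attributes, or aggregation over unboundedly many tuples. We also do not know whether swap-freeness of a finite vocabulary is decidable.

In related database work, [17] and [14] study optimal repairs for functional dependencies under counting costs, [13] studies metric costs for constraints on coinciding values, and [8] studies aggregate constraints. Over finite domains, the complexity of optimization under a fixed vocabulary is understood in full generality [15, 20]. Those results do not cover continuous values.

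Several of our tools have precedents. The swap is an analogue of the hardness condition for finite-valued constraint problems in [11, 20], and Proposition 1 is the usual multimorphism argument from that area. The pairwise hull is in the spirit of the Baker–Pixley theorem [3] and of the description of median-closed sets in [6]. Topkis [21] showed that partial minimization preserves submodularity, and this is combined with quadratic programming in [2]. Our contribution is the zone structure, Theorems 2 and 3, and the resulting algorithm and classification.

## A Appendix

Auxiliary lemmas are labelled A.1, A.2, and so on.

### A.1 Proofs of the structural results

**Proof of Proposition 1.** Let $w,w'$ be optimal in a gadget. Both $f(w,w')$ and $g(w,w')$ are solutions in the box. Their sum is $w+w'$, so both are optimal. Thus $f$ preserves every definable set. Applied to $(a,b)$ and $(b,a)$, it gives a point with equal coordinates, which does not belong to the swap. □

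**Lemma A.1.**

*(a) Consider a satisfiable conjunction of conditions from $\Gamma$, definable sets, and bounds $l\le x\le h$, in which every variable occurs in a definable set or a bound. Every projection of its solution set is definable.*

*(b) Let $P$ be definable, and let $q$ be separable convex and piecewise linear. There are a definable $P'$ that projects onto $P$ and an affine function $\ell$ such that $q(x)=\min\{\ell(x,z):(x,z)\in P'\}$ for all $x\in P$.*

*(c) The minimizers of such a $q$ on $P$ form a definable set.*

**Proof.** (a) For each occurrence of a definable set, take a fresh copy of its gadget and equate the output variables with the arguments, using $\le$ in both directions. Add up the objectives. Since the conjunction is satisfiable, a solution is optimal exactly when it is optimal in every copy.

(b) Each $q_u$ is an affine function plus a non-negative combination of functions $\max(x_u,t)$. Represent each of the latter by a new variable $z$ with $x_u\le z$ and $t\le z\le h$, for a large $h$.

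(c) By (b), we may assume that $q$ is linear. Let $P$ come from a gadget with objective $c$. Its solutions in the box form finitely many polytopes, with finitely many vertices in all. For small $\eta>0$, the vertices that minimize $c+\eta q$ are those that minimize $c$ and, subject to this, $q$. Under either criterion, the optimal points in each polytope are the convex combinations of its optimal vertices. So the objective $c+\eta q$ defines the required set. □

We use Lemma A.1 freely from now on.

**Lemma A.2.** *Let $\Gamma$ be swap-free and let $\tau$ be an involution on the coordinates. If a definable set $P$ and a separable convex function $q$ are invariant under $\tau$, then some minimizer of $q$ on $P$ is fixed by $\tau$.*

**Proof.** First let $q=0$. For a pair $u,v$ exchanged by $\tau$, minimize $x_u+x_v$ on $P$, and then minimize $\max(x_u,x_v)$, using a new variable above both. The resulting set is definable and invariant under $\tau$. The multiset $\{x_u,x_v\}$ is constant on it, so its projection onto $(u,v)$ is $\{(a,b),(b,a)\}$ for some $a,b$. Swap-freeness gives $a=b$. Repeating this for all exchanged pairs leaves a non-empty set of fixed points.

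If $q$ is piecewise linear, apply this to its set of minimizers. In general, approximate $q$ uniformly on $P$ by invariant, separable convex, piecewise linear functions, and take a convergent subsequence of their fixed minimizers. □

**Lemma A.3.** *If $(a,b)$ is a gap and $a\le a'<b'\le b$, then $\{(a,a'),(b,b')\}$ is definable. In particular, $(a',b')$ is a gap.*

**Proof.** Take $x\in\{a,b\}$, $z\in[a',b']$ and $v,w\in[a,b]$, with $v\le x\le w$ and $v\le z\le w$. For $x=a$, the least value of $w-v$ is $a'-a$, and it forces $z=a'$. For $x=b$, it is $b-b'$, and it forces $z=b'$. Minimize $w-v-\lambda x$, where $\lambda$ is chosen to make the two cases equally good. □

**Proof of Proposition 2.** Consider the ordered pairs $\langle a,b\rangle$ such that $a\ne b$ and $\{a,b\}$ is definable. Write $\langle a,b\rangle\sim\langle c,d\rangle$ if $\{(a,c),(b,d)\}$ is definable. This is an equivalence relation; transitivity follows by composing two relations.

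Reversing pairs induces an involution on the equivalence classes. It fixes no class, because $\langle a,b\rangle\sim\langle b,a\rangle$ would give a swap. We can therefore choose a sign $\chi$ on the classes with $\chi\langle b,a\rangle=-\chi\langle a,b\rangle$.

Two intersecting gaps $(a,b)$ and $(c,d)$ contain a common open subinterval. By Lemma A.3, $\langle a,b\rangle\sim\langle c,d\rangle$. So we may assign to a point $t$ of a zone the sign $\chi\langle a,b\rangle$ of any gap with $a<t<b$. This sign is locally constant, and hence constant on each zone. Call it $\sigma$. If the gap between $a$ and $b$ lies in $J$, then $\chi\langle a,b\rangle=\operatorname{sgn}(b-a)\sigma(J)$, and the claim follows. □

**Proof of Proposition 3.** We first show that, for every definable $P$, coordinate $u$ and cut point $t$,
$$\operatorname{conv}(P)\cap\{x_u\le t\}=\operatorname{conv}\big(P\cap\{x_u\le t\}\big).\tag{1}$$
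It suffices to show that every vertex $p$ of the left side lies in $P$. This is clear if $p$ is a vertex of $\operatorname{conv}P$. Otherwise $p_u=t$, and $p$ lies on an edge $e$ of $\operatorname{conv}P$ whose ends are strictly on opposite sides of $x_u=t$.

The set $P\cap e$ is definable, since it is the set of minimizers of a linear function on $P$. Suppose $p\notin P$. Then the projection of $P\cap e$ onto $u$ is a compact set that misses $t$ and has points on both sides of it. Let $a<t<b$ be the nearest such points. Intersecting with $[a,b]$ defines $\{a,b\}$, so $t$ lies in a gap, a contradiction. This proves (1). The same holds for $x_u\ge t$.

Now let $q$ be piecewise linear, and take $P'$ and $\ell$ from Lemma A.1(b). Lift each $x^k$ to $(x^k,z^k)\in P'$ with $\ell(x^k,z^k)=q(x^k)$. The set $Z(y)$ is described by inequalities at cut points, all of which $y$ satisfies. Applying (1) to them one at a time gives
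$$\sum_k\theta_k(x^k,z^k)\in\operatorname{conv}\{(x,z)\in P':x\in Z(y)\}.$$
Hence some $(x,z)\in P'$ with $x\in Z(y)$ satisfies $q(x)\le\ell(x,z)\le\sum_k\theta_kq(x^k)$. For general $q$, use uniform approximation and the compactness of $P\cap Z(y)$. □

The next lemma needs some notation. Let $P$ be definable and $x\notin P$. No point of $P$ passes all tests at $x$. Let $S$ be an inclusion-minimal set of tests that no single point of $P$ passes at $x$, and write its elements as $i=(u_i,\varepsilon_i)$. Put
$$U=\{s\in\mathbb R^S:\text{ some }w\in P\text{ has }s_i\le\varepsilon_iw_{u_i}\text{ for all }i\in S\},\qquad s^*=(\varepsilon_ix_{u_i})_{i\in S}.$$
The set $U$ is a finite union of polyhedra, is closed under lowering coordinates, and does not contain $s^*$. Its non-empty intersections with boxes become definable once each coordinate $i$ is multiplied by $\varepsilon_i$. When we work in the coordinates $s$, definability is meant in this sense.

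Call $s$ *blocked* if $s\le s^*$ and $s\notin U$. Write $s[i\to t]$ for $s$ with coordinate $i$ replaced by $t$. For blocked $s$, the minimality of $S$ shows that
$$r_i(s)=\max\{t:s[i\to t]\in U\}$$
exists, and $r_i(s)<s_i$. Let $I_i(s)$ be the non-empty open interval between $\varepsilon_ir_i(s)$ and $\varepsilon_is_i$. Lowering the other coordinates can only raise $r_i$. Hence, for blocked $s'\le s$,
$$I_i(s')\subseteq I_i(s).\tag{2}$$

**Lemma A.4.** *Let $\Gamma$ be swap-free. Suppose $s$ is blocked, $I_i(s)$ lies in a zone $J$, and $j\in S\setminus\{i\}$. Then there is a blocked $s'\le s$ such that $I_j(s')$ lies in a zone $J'$ with $\varepsilon_j\sigma(J')=-\varepsilon_i\sigma(J)$.*

**Proof.** Fix all coordinates other than $i$ and $j$ at their values in $s$, and consider the resulting planar slice of $U$. Let $r=r_j(s)$. For $t\in(r,s_j]$, the point $s[j\to t]$ is blocked. Put $\varphi(t)=r_i(s[j\to t])$.

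The function $\varphi$ is non-increasing and piecewise affine, with finitely many pieces, and $r_i(s)\le\varphi(t)<s_i$. Choose $t_1\in(r,s_j)$ so that $\varphi$ is affine on $(r,t_1]$, and let $s'=s[j\to t_1]$. Then $I_j(s')=\varepsilon_j\cdot(r,t_1)$.

*Case 1: $\varphi$ has a constant value $c$ on $(r,t_1]$.* Inside the rectangle $[c,s_i]\times[r,t_1]$, the slice consists of the left and bottom sides. Maximizing $(v-c)/(s_i-c)+(t-r)/(t_1-r)$ over its points $(v,t)$ defines
$$\{(s_i,r),\ (c,t_1)\}.$$
Thus $I_j(s')$ is a gap, and it lies in a zone $J'$. Also $\varepsilon_i\cdot(c,s_i)\subseteq I_i(s)\subseteq J$. From the first point to the second, coordinate $i$ falls and coordinate $j$ rises. Proposition 2 gives the required equation.

*Case 2: $\varphi$ is strictly decreasing on $(r,t_1]$.* Let $t\in(r,t_1)$. Then $r_i(s)<\varphi(t)<s_i$, so $\varepsilon_i\varphi(t)$ lies in a gap inside $J$. By Lemma A.3, for $t'<t<t''$ close enough to $t$, the set $\{\varepsilon_i\varphi(t'),\varepsilon_i\varphi(t'')\}$ is definable.

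Intersect the slice with $[\varphi(t''),\varphi(t')]\times[t',t'']$ and maximize the affine function $(v,z)\mapsto v-\varphi(z)$. This defines the graph of $\varphi$ over $[t',t'']$. Restricting coordinate $i$ to the two-element set defines
$$\{(\varphi(t'),t'),\ (\varphi(t''),t'')\}.$$
So $\varepsilon_jt$ lies in a gap. As $t$ was arbitrary, the interval $I_j(s')$ lies in one zone $J'$. Proposition 2, applied to any one of these two-point sets, gives the equation. □

**Proof of Theorem 2.** Suppose $x\in\widehat P\cap Z(y)$ and $x\notin P$. Take $S$, $U$ and $s^*$ as above. Since $x\in\widehat P$, we have $|S|\ge3$.

By Proposition 3 there is a point $p\in P\cap Z(y)$. The vector with entries $\min(s^*_i,\varepsilon_ip_{u_i})$ lies in $U$. Move from $s^*$ to this vector one coordinate at a time, and consider the step that enters $U$. It starts at a blocked point $s$ and lowers some coordinate $i$ from $\varepsilon_ix_{u_i}$ to $\varepsilon_ip_{u_i}$. Hence $I_i(s)$ lies strictly between $x_{u_i}$ and $p_{u_i}$. These are distinct points of $Z(y_{u_i})$, so $I_i(s)$ lies in a zone $J_i$.

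Choose two further tests $j,k\in S$. Apply Lemma A.4 to $(i,j)$, then to $(i,k)$, and then to $(j,k)$, each time starting from the blocked point produced by the previous step. By (2), once an interval lies in a zone, it stays in that zone. We obtain zones $J_i,J_j,J_k$ for which the three signs
$$\varepsilon_i\sigma(J_i),\qquad\varepsilon_j\sigma(J_j),\qquad\varepsilon_k\sigma(J_k)$$
are pairwise opposite. This is impossible. The last assertion of the theorem follows because $y\in Z(y)$. □

**Proof of Theorem 3.** For a constraint $C$ and two tests $(u,\varepsilon)$ and $(v,\varepsilon')$ on its variables, let
$$A=\{(s,t)\in B_u\times B_v:\text{ some }w\in P_C\text{ has }\varepsilon s\le\varepsilon w_u\text{ and }\varepsilon't\le\varepsilon'w_v\},\tag{3}$$
where $B_u$ and $B_v$ are the corresponding sides of $B$. Each such $A$ is definable. Within $B$, the set $H$ is described by the constraints $(x_u,x_v)\in A$. So $H$, being non-empty, is definable.

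Let $y=\sum_k\theta_kx^k$. Proposition 3 gives $x\in H\cap Z(y)$ with $q(x)\le\sum_k\theta_kq(x^k)$. For each $C$ we have $y_C\in\operatorname{conv}P_C$ and $x_C\in\widehat{P_C}\cap Z(y_C)$. Theorem 2 gives $x_C\in P_C$. □

**Proof of Theorem 5.** Sufficiency follows from Proposition 1. For necessity, let $\Gamma$ be swap-free. If there are no gaps, Proposition 3 shows that every definable set is convex. Intersecting with arbitrarily large boxes, we see that every condition is convex.

If there is a gap, its rational translates are gaps too, so $\mathbb R$ is the only zone. By Theorem 2, $P=\widehat P$ for every definable $P$. Let $p,p'\in P$, and let $x$ be their coordinatewise minimum. At $x$, both points pass every test with sign $1$, and each test with sign $-1$ is passed by one of them.

If $x\notin\widehat P$, there is therefore a minimal set $S$ consisting of two tests with sign $-1$. Lemma A.4, applied to $s^*$, says that their signs are opposite, a contradiction. So $x\in P$. The maximum is treated symmetrically, and the conclusion again passes from definable sets to conditions. □

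### A.2 Proofs of the algorithmic results

We call a rational number, vector or polyhedron *small* if it has a description of size polynomial in the input. We use four standard results.

- **(F1)** A rational convex quadratic function that is bounded below on a rational polyhedron can be minimized on it exactly in polynomial time. The minimum and the polyhedron of minimizers are small [16].
- **(F2)** A submodular function on a product of explicitly listed finite chains can be minimized in polynomial time, if it can be evaluated in polynomial time [9, Ch. 10], [19].
- **(F3)** If a concave function on $\mathbb R^n$ can be evaluated in polynomial time, its maximum over a rational cube can be approximated within additive error $\delta$ in time polynomial in the input size and $\log(1/\delta)$ [9, Thm. 4.3.13].
- **(F4)** A rational with denominator at most $N$ can be recovered in polynomial time from an approximation with error less than $1/(2N^2)$ [18, Ch. 6].

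Since the arity is bounded, the inequalities in one constraint determine a hyperplane arrangement with polynomially many faces. So in polynomial time we can write each $P_C$, and each set (3), as a union of small polytopes, and we can compute inequalities for $Q$.

**Lemma A.5.** *There is a polynomial $\pi$ with the following property. Let a non-empty rational polytope $W$ and a rational system $Ew=e$ have total size at most $n$. Let $L\ge1$, and let $\Phi$ be $L$-Lipschitz on $W$ in the 1-norm, with $|\Phi|\le L$. For $M\ge2^{\pi(n)}L$, the value*
$$\min_{w\in W}\big(\Phi(w)+M\|Ew-e\|_1\big)$$
*equals $\min\{\Phi(w):w\in W,\ Ew=e\}$ if the system has a solution in $W$, and is at least $3L$ otherwise.*

**Proof.** In the first case, the sensitivity bound for linear systems [18, Thm. 10.5] gives, for each $w\in W$, a solution $w'\in W$ with $\|w-w'\|_1\le2^{\pi(n)}\|Ew-e\|_1$. Hence $\Phi(w')\le\Phi(w)+M\|Ew-e\|_1$.

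In the second case, $\min_W\|Ew-e\|_1$ is the positive optimum of a linear program of polynomial size. For suitable $\pi$ it is at least $4\cdot2^{-\pi(n)}$, so the value is at least $-L+4L$. □

**Proof of Proposition 4.** Introduce two copies $x_u^{1}$ and $x_u^{-1}$ of each variable, both ranging over $B_u$. Replace each constraint $(x_u,x_v)\in A$ from (3) by
$$(x_u^{\varepsilon},x_v^{-\varepsilon'})\in A\qquad\text{and}\qquad(x_u^{-\varepsilon},x_v^{\varepsilon'})\in A.$$
Let $H_2$ be the solution set, and let $\tilde q=q(x^1)+q(x^{-1})$. Both are invariant under exchanging the copies. The points of $H_2$ fixed by this exchange are the $(x,x)$ with $x\in H$. If $H_2$ is non-empty, it is definable, and Lemma A.2 shows that $H\ne\emptyset$ and $\min_{H_2}\tilde q=2\min_Hq$. So it suffices to solve the doubled problem.

Change variables by negating every $x_u^{-1}$, and call the new vector $\xi$. By (3), each constraint is now preserved, within the box, by lowering one of its arguments and by raising the other. So constraint number $m$ can be written as $(\xi_{i(m)},\xi_{j(m)})\in E_m$, where
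$$E_m=\{(s,t):a_m\le s\le b_m,\ f_m(s)\le t\le h_m\}$$
is closed, and $f_m\le h_m$ is non-decreasing and piecewise affine. This set is closed under coordinatewise minimum $\wedge$ and maximum $\vee$.

Partition $[a_m,b_m]$ into polynomially many points and open intervals on which $f_m$ is affine, numbered from left to right. Let $E_m^k$ be the part of $E_m$ over piece $k$. It is non-empty, and its closure is a small polytope contained in $E_m$. If $p\in E_m^k$ and $p'\in E_m^{k'}$, then
$$p\wedge p'\in E_m^{\min(k,k')},\qquad p\vee p'\in E_m^{\max(k,k')}.\tag{4}$$

For a vector $\kappa$ that selects one piece for each constraint, define
$$G(\kappa)=\inf\Big(\tilde q(\xi)+M\sum_m\big(|s_m-\xi_{i(m)}|+|t_m-\xi_{j(m)}|\big)\Big),$$
where $\xi$ ranges over its box and $(s_m,t_m)$ over $E_m^{\kappa_m}$. This value is finite. It does not change when the pieces are replaced by their closures, so (F1) computes it.

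The expression being minimized is submodular, because functions of one variable and $|s-t|$ are submodular. Take nearly optimal points for $\kappa$ and $\kappa'$, and form their minimum and maximum. By (4), these are feasible for $\kappa\wedge\kappa'$ and $\kappa\vee\kappa'$. It follows that
$$G(\kappa\wedge\kappa')+G(\kappa\vee\kappa')\le G(\kappa)+G(\kappa').$$
So (F2) computes $\min G$.

Finally, take a small $L\ge1$ that bounds $|\tilde q|$ and its Lipschitz constant on the box. Take a small $M$ for which Lemma A.5 applies to every $\kappa$, with the equations $s_m=\xi_{i(m)}$ and $t_m=\xi_{j(m)}$. The closed pieces have union $E_m$. Therefore $\min G=\min_{H_2}\tilde q\le L$ if $H_2\ne\emptyset$, and $\min G\ge3L$ otherwise. □

**Proof of Theorem 4.** If some $P_C$, or $H$, or $Q$ is empty, there is no solution. Otherwise, for a number $M$ chosen below, put
$$\nu=\min\Big(\sum_k\theta_kq(x^k)+M\Big\|\sum_k\theta_kx^k-y\Big\|_1\Big),\tag{5}$$
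where the minimum is over convex combinations of points $x^k\in H$ and over $y\in Q$. Let $n$ be the number of variables. By Carathéodory's theorem, $n+2$ points suffice, and the minimum is attained.

*Claim.* We can compute small $L\ge1$ and $M$ with the following property. If the system has a solution in $B$, then $\nu$ is its optimum and $\nu\le L$. Otherwise $\nu\ge3L$.

To prove this, take a minimizer of (5). Each $x^k$ lies in a small polytope $\Pi_k\subseteq H$, obtained by choosing one polytope from each set (3). Let $W$ be the polytope of all $(\theta,w^1,\dots,w^{n+2},y)$ such that $\theta$ is a probability vector, $w^k\in\theta_k\Pi_k$, and $y\in Q$. It is small, because $w^k\in\theta_k\Pi_k$ is expressed by homogenizing the inequalities of $\Pi_k$. On $W$ define
$$\Phi=\sum_k\theta_k\,q(w^k/\theta_k),$$
where a term with $\theta_k=0$ is zero.

For $\theta_k>0$, the partial derivatives of term $k$ are the entries of $\nabla q(x)$ and the number $q(x)-x\cdot\nabla q(x)$, at $x=w^k/\theta_k\in B$. So a small $L\ge1$, depending only on $q$ and $B$, bounds $|q|$ on $B$, as well as $|\Phi|$ and the Lipschitz constant of $\Phi$.

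Choose $M$ by Lemma A.5 for the equations $\sum_kw^k=y$. The size bound on $W$ does not depend on which polytopes $\Pi_k$ occur, so neither does $M$. Now $\nu$ is at least the penalized minimum over $W$. Hence either $\nu\ge3L$, or $\nu$ is at least the value of $\Phi$ at a point with $\sum_kw^k=y$. In the latter case, Theorem 3 gives a solution $x\in B$ with $q(x)\le\nu$. Conversely, every solution $x\in B$ lies in $H\cap Q$, so that $\nu\le q(x)\le L$. This proves the claim.

We have $M\|z\|_1=\max_{\|\lambda\|_\infty\le M}\lambda\cdot z$. Apply the minimax theorem to this cube and to the compact convex set $\operatorname{conv}\{(x,q(x)):x\in H\}\times Q$. It gives
$$\nu=\max_{\|\lambda\|_\infty\le M}\Big(\min_{x\in H}\big(q(x)+\lambda\cdot x\big)-\max_{y\in Q}\lambda\cdot y\Big).$$
The function being maximized is finite and concave on $\mathbb R^n$. Proposition 4 and linear programming evaluate it exactly in polynomial time. By (F3), we can approximate $\nu$ to any polynomial number of bits, and by the claim this decides feasibility.

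The solutions in $B$ form a union of small polytopes. By (F1), the optimum and the lexicographically least optimal solution are therefore small. We recover the optimum by (F4). To find the solution, bisect on the upper bound of the first variable, testing whether the optimum is unchanged, and recover its least optimal value by (F4). Fix that value in the box and continue with the next variable. □

**Proof of Theorem 1(a).** Ground the denials. The fixes form a finite union of small polyhedra $\Pi$. By (F1), the point $x_\Pi$ of a non-empty $\Pi$ that is nearest to $D$ is small. So we can compute a small box that contains all these points, and hence all LS-fixes. Apply Theorem 4 to this box and to $\Delta(D,\cdot)$, omitting its constant term. □

**Proof of Corollary 1.** Keep the notation and the box of the previous proof, and assume that a fix exists. Let $q=\Delta(D,\cdot)$ have optimum $\nu$, and let $\ell$ be the linear function. For $x\in\Pi$ we have $q(x)\ge q(x_\Pi)+\|x-x_\Pi\|_2^2$. So, for $\eta>0$, the minimum of $q+\eta\ell$ on $\Pi$ within the box differs from $q(x_\Pi)+\eta\ell(x_\Pi)$ by at most $\eta^2\|\ell\|_2^2/4$.

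The numbers $q(x_\Pi)$ and $\ell(x_\Pi)$ are small, and the LS-fixes are the $x_\Pi$ with $q(x_\Pi)=\nu$. Take $\eta=2^{-N}$, with $N$ a sufficiently large polynomial in the input size. Then $(\min(q+\eta\ell)-\nu)/\eta$ is within $\eta\|\ell\|_2^2/4$ of the least value of $\ell$ on the LS-fixes. Theorem 4 and (F4) compute that value. The greatest value is obtained from $-\ell$.

For a ground atom, first find the tuple with the required rigid values. The skeptical answer is read off the ranges of its cells. For the brave answer, fix these cells at the values in the query and test whether the optimum is unchanged. □

### A.3 Proofs of the hardness results

**Proof of Theorem 1(b).** For membership in NP, guess a polyhedron for each constraint and apply (F1).

For hardness, let $\mathrm{vc}(G)$ be the size of a minimum vertex cover of a graph $G$ with $n$ vertices. There are rationals $0<\rho_1<\rho_2$ for which it is NP-hard to distinguish $\mathrm{vc}(G)\le\rho_1n$ from $\mathrm{vc}(G)\ge\rho_2n$. This follows from the PCP theorem [1] and the standard reduction from 3SAT. Fix a rational $\eta$ with $0<\eta<(\rho_2-\rho_1)/2$.

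Suppose a gadget defines $\{(a,b),(b,a)\}$ on variables $x,x'$, with $a<b$. Let $\Gamma_0$ consist of its conditions and $\le$. Let $T_0$ be its set of solutions in its box $\prod_u[l_u,h_u]$. Let $c_0$ be its objective, shifted to have minimum 0 on $T_0$. Fix optimal solutions $w^0$ and $w^1$ in which $(x,x')$ equals $(a,b)$ and $(b,a)$, respectively.

Call an assignment *low* if $x<(a+b)/2<x'$. The assignments that are not low form a closed set. Call a function $c$ *adequate* on a set $T$ if
$$c(w^0)<\eta,\qquad c(w^1)<1+\eta,\qquad\inf_Tc>-\eta,\qquad\inf_{w\in T\text{ not low}}c(w)>1-\eta.$$

We will construct an adequate least squares objective that needs no box. We use the following fact twice. Let $f$ be continuous with bounded sublevel sets on a closed set $T'$, and let $p\ge0$ be continuous with a zero in $T'$. Then
$$\min_{T'}(f+Np)\ \longrightarrow\ \min\{f(w):w\in T',\ p(w)=0\}\qquad\text{as }N\to\infty.\tag{6}$$
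Indeed, the minimizers stay in a compact set and can accumulate only at zeros of $p$.

*Step 1.* On the optimal set, $(x-a)/(b-a)$ equals 0 at low points and 1 at all others. Apply (6) to $T_0$ and to its part that is not low. For large $N$, the affine function $c_1=(x-a)/(b-a)+Nc_0$ is adequate on $T_0$.

*Step 2.* Remove the box. For each variable $x_u$, add variables $y_u,z_u$ and the constraints $y_u\le x_u\le z_u$. Let $T$ be the solution set of this $\Gamma_0$-system, and put
$$p=\sum_u\big((y_u-l_u)^2+(z_u-h_u)^2\big).$$
The zeros of $p$ in $T$ form a copy of $T_0$, and we regard $w^0,w^1$ as points of this copy. On $T$, every coordinate is bounded in absolute value by a constant plus $\sqrt p$. So $c_1+p$ has bounded sublevel sets. By (6), the function $c_2=c_1+N'p$ is adequate on $T$ for large $N'$.

*Step 3.* Adding $\delta\sum_ux_u^2$, for a small enough $\delta>0$, preserves adequacy. Completing squares gives a function
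$$c(w)=\sum_v\alpha_v(w_v-d_v)^2-\gamma,\qquad\alpha_v>0,$$
where $v$ ranges over all the variables. We may take $\alpha_v$, $d_v$ and $\gamma$ rational. Indeed, sufficiently slight perturbations keep $c$ large outside a fixed compact set and change it uniformly little inside, so the four strict inequalities persist. Let $m$ be a common denominator of the $\alpha_v$. All these objects are independent of the input graph.

*Step 4.* Given $G$, make a copy of the system for each vertex. Represent each variable $v$ by $m\alpha_v$ tuples of $Val$ with initial value $d_v$, forced to be equal by order constraints. A copy with assignment $w$ contributes $m(c(w)+\gamma)$ to the distance. For each edge, oriented arbitrarily as $(i,j)$, add the constraint $x'_i\le x_j$.

Given a vertex cover, assign $w^1$ to its vertices and $w^0$ to the others. On each edge we have $x'_i=a$ or $x_j=b$, so this is a fix. Conversely, no fix is low at both ends of an edge, so the vertices where it is not low form a cover. By adequacy, the minimum distance $\nu$ satisfies
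$$\big|\nu/m-\gamma n-\mathrm{vc}(G)\big|\le\eta n.$$

It is therefore NP-hard to distinguish $\nu\le mn(\gamma+\rho_1+\eta)$ from $\nu\ge mn(\gamma+\rho_2-\eta)$. Since $0\le c(w^0)+\gamma<\eta+\gamma$, both thresholds are positive. Their ratio is a constant greater than 1. The input cells contain only the values $d_v$. □

**Proof of Corollary 2.** Membership in NP follows by guessing polyhedra, as before.

Let $\Gamma$ be swap-free. Part (b) is a case of Theorem 4. For (a), if a fix exists then some optimal one is small, so we can impose a box. Lemma A.1(b) makes the objective linear, using one new variable per cell, and Theorem 4 applies.

Now suppose a swap is definable. For (b), take $c_1$ from Step 1. By compactness, it stays adequate when the box is slightly enlarged to a rational one and the coefficients are slightly perturbed to rationals. Use the copies and edge constraints of Step 4, and minimize the sum of the copies of $c_1$.

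For (a), replace each linear term $\beta x_u$ of $c_1$ by $|\beta|\,|x_u-d_u|$ plus a constant, where $d_u=l_u$ if $\beta\ge0$ and $d_u=h_u$ otherwise. The constant is chosen so that nothing changes on the box. The new function is bounded below, so Steps 2–4 go through with absolute values in place of squares. In Step 3, add $\delta\sum_u|x_u-d_u|$. □
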